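# A Short Proof of the Condition for Exponential Convergence of Ordinal Comparisons

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fu and Jin showed that a finite moment generating function is necessary and sufficient for exponential convergence of the i.i.d. sample means used in ordinal comparisons. This note proves necessity by multiplying the probabilities of independent events and summing a geometric series. The argument needs no law of large numbers, no truncation, and no finite mean. We also derive their selection bounds, including those for truncated nonnegative random variables, and make explicit a condition that two of their limit statements require.**

***Index Terms*—Exponential moments, large deviations, ordinal optimization.**

## I. Introduction

A simulation can often rank several designs long before it estimates their means accurately. The estimation error is typically of order $1/\sqrt n$ after $n$ replications, whereas the probability of choosing the wrong design may be exponentially small. Whether it is depends on the tails of the outputs.

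To fix the setting, let $X_1,\ldots,X_m$ be the integrable outputs of $m\ge2$ designs, with

$$EX_1<EX_2<\cdots<EX_m .$$

The replications are i.i.d. copies of the vector $(X_1,\ldots,X_m)$, whose coordinates may be dependent. For a function $Z$ of this vector, write $A_n(Z)$ for its average over the first $n$ replications. The set of selected designs is

$$I_n=\arg\min_{1\le i\le m}A_n(X_i),$$

and the selection is correct when $I_n=\{1\}$.

Ordinal optimization originates with Ho *et al.* [8], and exponential rates were obtained in [4] and [10]. The central result of Fu and Jin [6, Lemma 2.1] is that the exponential moment assumed for such rates is also necessary. They go on to restore the rate for heavy tails by truncation, an approach also studied in [7]. For sums, the equivalence has earlier forms due to Baum *et al.* [1] and, for one tail, Petrov and Shirokova [9].

Sufficiency is Chernoff's bound [3], so the work lies in necessity. The proof in [6] splits off an initial block of summands and controls the rest by the strong law. It then passes from the block to one summand by truncation and monotone convergence. The shortest earlier proof we know is the textbook "one big jump" argument (cf. the exercises in [5, Sec. 2.7]). It makes one summand large and controls the rest by the weak law, assuming a finite mean. Cerf and Petit [2] need neither a mean nor a law of large numbers, but their route passes through a duality formula, proved by truncation, integration, and two passages to the limit.

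Our observation is that the remaining summands need not behave typically. We simply require *each* of them to be at least $-b$. This event may be exponentially unlikely, but for large $b$ it costs at most half of the exponent supplied by the hypothesis. The other half bounds the tail of the large summand. This removes the only limit theorem from the textbook proof, along with the assumption of a finite mean (Lemma 2.1).

Both ingredients are known: the single large summand is classical, and the termwise lower bound is used in [2]. Our contribution is to combine them. We have not seen this done elsewhere, although we have not examined the proofs in [1] and [9]. For completeness we also derive the selection results of [6] (Theorems 2.1–2.3). Those deductions condense the reasoning of [6], and only the last uses the weak law and the central limit theorem.

## II. Main Results

We begin with the equivalence. It contains [6, Lemma 2.1], where the converse also assumes a finite mean and a threshold beyond that mean.

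*Lemma 2.1:* Let $Y,Y_1,Y_2,\ldots$ be i.i.d. real random variables, and let $x\in\mathbb R$. Put $S_n=Y_1+\cdots+Y_n$ and

$$\varphi(\lambda)=E[e^{\lambda Y}]\in(0,\infty],\qquad \Lambda_+^*(x)=\sup_{\lambda\ge0}\,(\lambda x-\log\varphi(\lambda)).$$

i) For every $n\ge1$,

$$P(S_n/n\ge x)\le\exp(-n\Lambda_+^*(x)).\tag{1}$$

If $\varphi(\varepsilon)<\infty$ for some $\varepsilon>0$ and $x>EY$, then $\Lambda_+^*(x)>0$.

ii) Conversely, suppose that for some $\alpha>0$ and some integer $n_0\ge1$,

$$P(S_n/n\ge x)\le e^{-n\alpha},\qquad n\ge n_0.\tag{2}$$

Then $\varphi$ is finite on $[0,\varepsilon)$ for some $\varepsilon>0$.

*Remark:* Applying the lemma to $-Y$ and $-x$ gives the statements for the lower tail $P(S_n/n\le x)$. There the supremum runs over $\lambda\le0$, and the interval in ii) is $(-\varepsilon,0]$.

*Proof:* Replacing $Y$ by $Y-x$ multiplies $\varphi(\lambda)$ by $e^{-\lambda x}$, so we may take $x=0$.

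i) For $\lambda\ge0$ we have $P(S_n\ge0)\le E[e^{\lambda S_n}]=\varphi(\lambda)^n$, which gives (1). For positivity, note that $(e^{\lambda Y}-1)/\lambda$ is integrable at $\lambda=\varepsilon$ and, by convexity, decreases to $Y$ as $\lambda\downarrow0$. Its expectation therefore tends to $EY<0$, so $\varphi(\lambda)<1$ for some $\lambda>0$.

ii) Choose $b>0$ with $P(Y\ge-b)\ge e^{-\alpha/2}$. If $Y_1\ge nb$ and $Y_2,\ldots,Y_n\ge-b$, then $S_n\ge0$. By independence, for $n\ge n_0$,

$$P(Y\ge nb)\,e^{-n\alpha/2}\le P(S_n\ge0)\le e^{-n\alpha}.$$

Thus $P(Y\ge nb)\le e^{-n\alpha/2}$. Splitting the range of $Y$ at the points $nb$, $n\ge n_0$, we get for $0\le\lambda<\alpha/(2b)$

$$\varphi(\lambda)\le e^{\lambda n_0b}+\sum_{n\ge n_0}e^{\lambda(n+1)b}\,e^{-n\alpha/2}<\infty.\qquad\blacksquare$$

The rest of the note applies the lemma to selection. For a function $Z$ of the output vector, define

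$$R(Z)=\sup_{\lambda\ge0}\left(-\log E[e^{\lambda Z}]\right)\in[0,\infty].$$

For finitely many such functions $U$ and $V_l$, the union bound and (1) give

$$P\big(A_n(U)\ge A_n(V_l)\text{ for some }l\big)\le\sum_l e^{-nR(U-V_l)}.\tag{3}$$

Lemma 2.1 i) also shows that

$$R(Z)>0\quad\text{if }Z\text{ is bounded above and }EZ<0.\tag{4}$$

The first application is [6, Th. 2.1], to which we add the converse for the selection probability itself.

*Theorem 2.1:* For every $n\ge1$,

$$P(I_n\ne\{1\})\le\sum_{i=2}^m e^{-nR(X_1-X_i)}.\tag{5}$$

Moreover, the following are equivalent.

a) For each $i\ge2$, there is $\lambda>0$ with $E[e^{\lambda(X_1-X_i)}]<\infty$.

b) For each $i\ge2$, $R(X_1-X_i)>0$.

c) There is $\alpha>0$ with $P(I_n\ne\{1\})\le e^{-n\alpha}$ for all large $n$.

All three hold if every $X_k$ has a finite moment generating function in a neighborhood of zero.

*Proof:* The event $\{I_n\ne\{1\}\}$ is the union of the events $\{A_n(X_1-X_i)\ge0\}$, $i\ge2$, so (3) gives (5). Lemma 2.1 i) shows that a) implies b), and (5) shows that b) implies c). Under c), each difference $X_1-X_i$ satisfies (2) with $x=0$, so Lemma 2.1 ii) gives a). The last assertion follows from $e^{\lambda(X_1-X_i)}\le e^{2\lambda X_1}+e^{-2\lambda X_i}$. ■

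When a) fails, Fu and Jin cap the outputs at a constant $M$. With $\wedge$ denoting the minimum, let

$$I_n^M=\arg\min_{1\le i\le m}A_n(X_i\wedge M).$$

The next result is [6, Th. 2.2]. By integrability, its condition on $M$ holds for all large $M$.

*Theorem 2.2:* Let all $X_k$ be nonnegative, and assume

$$EX_i-EX_1>E[X_i\mathbf 1(X_i>M)],\qquad i=2,\ldots,m.\tag{6}$$

Then

$$P(I_n^M\ne\{1\})\le\sum_{i=2}^m e^{-nR(X_1\wedge M-X_i\wedge M)},$$

and all the rates in this sum are positive.

*Proof:* The bound is a case of (3). Condition (6) says that $E[X_i\mathbf 1(X_i\le M)]>EX_1\ge0$. Hence $M>0$ and

$$E[X_1\wedge M]\le EX_1<E[X_i\mathbf 1(X_i\le M)]\le E[X_i\wedge M].$$

Since $X_1\wedge M-X_i\wedge M\le M$, (4) applies. ■

To test a candidate $M$, Fu and Jin cap one design at a time. Give design $i$ the score $A_n(X_i\wedge M)$ and each design $l\ne i$ the score $A_n(X_l)$. Let $I_{n,i}^M$ be the set of designs with the lowest score. We state [6, Th. 2.3] one design at a time, which merges its repeated cases.

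*Theorem 2.3:* Let all $X_k$ be nonnegative. Fix $M$ and $i$, and put

$$d_i=E[X_i\wedge M]-EX_1,\qquad r_l=R(X_i\wedge M-X_l).$$

i) If $i=1$ or $d_i<0$, then $r_l>0$ for all $l\ne i$, and

$$P(I_{n,i}^M\ne\{i\})\le\sum_{l\ne i}e^{-nr_l}.$$

ii) If $d_i>0$, then $P(i\in I_{n,i}^M)\to0$. In particular, $P(I_{n,i}^M\ne\{i\})\to1$.

iii) If $i\ne1$ and $d_i=0$, then $r_l>0$ for all $l\notin\{1,i\}$, and

$$P(I_{n,i}^M\not\subseteq\{1,i\})\le\sum_{l\notin\{1,i\}}e^{-nr_l}.\tag{7}$$

If also $E[X_1^2]<\infty$, then $P(i\in I_{n,i}^M)$ tends to $1$ when $X_i\wedge M=X_1$ almost surely, and to $1/2$ otherwise.

*Remark:* In the equation numbering of [6], part i) gives (6), (8), and (10); part ii) gives (7), (9), and (11); and part iii) gives (12) and (13). The limits (9) and (11) of [6] must be read with the condition $d_i>0$, which their proof there uses.

Without that condition they can fail. Take $M=2$ and $X_1=1$. Let $X_2=4$ with probability $1/2$ and $X_3=12$ with probability $1/4$, each being zero otherwise. Then $d_2=0$ and $d_3<0$. Part i) gives $P(I_{n,3}^M=\{3\})\to1$, contrary to [6, (11)] with $i_0=2$. The argument for iii) below gives $P(I_{n,2}^M=\{2\})\to1/2$, contrary to [6, (9)] with $\mathcal I=\{3\}$.

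*Proof:* Let $D=X_i\wedge M-X_1$, so that $ED=d_i$.

i) For $l\ne i$, the variable $X_i\wedge M-X_l$ is at most $M$ and has negative mean. Apply (3) and (4).

ii) Since $d_1\le0$, we have $i\ne1$, so $i\in I_{n,i}^M$ implies $A_n(D)\le0$. But $A_n(D)\to d_i>0$ in probability by the weak law of large numbers.

iii) For $l\notin\{1,i\}$ we have $E[X_i\wedge M]=EX_1<EX_l$, so $r_l>0$ by (4). Let $B_n$ be the event that $A_n(X_i\wedge M)\ge A_n(X_l)$ for some such $l$. By (3), $P(B_n)$ is at most the right side of (7). Outside $B_n$, only designs $1$ and $i$ can be selected, which proves (7).

Outside $B_n$, moreover, $i\in I_{n,i}^M$ exactly when $A_n(D)\le0$. Therefore

$$\left|P(i\in I_{n,i}^M)-P(A_n(D)\le0)\right|\le P(B_n)\to0.$$

If $D=0$ almost surely, then $P(A_n(D)\le0)=1$. Otherwise, when $E[X_1^2]<\infty$, the variable $D$ has mean zero and variance $\sigma^2\in(0,\infty)$. By the central limit theorem, $\sqrt n\,A_n(D)/\sigma$ converges in law to a standard normal variable, so $P(A_n(D)\le0)\to1/2$. ■

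In practice, Theorem 2.1 tells us when truncation is needed. If the designs are simulated independently, the expectation in a) factors as $E[e^{\lambda X_1}]E[e^{-\lambda X_i}]$, and for nonnegative outputs the second factor lies in $(0,1]$. In that setting, ordinary sample means select correctly at an exponential rate exactly when $E[e^{\lambda X_1}]<\infty$ for some $\lambda>0$, however heavy the tails of the other designs are.
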